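\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pt}{\tilde{P}}
\newcommand{\Et}{\tilde{\mathrm{E}}}

\begin{document}

\title{Two-way Communication with Adaptive Data Acquisition:\\
The Exact Trade-off in the Limit of Rare Sensor Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In sensing and storage systems, a node that misses a few samples can recover
them by communicating with another node and by acquiring related data at a
cost. This trade-off is studied for a two-way link. Node 1 observes a uniform
memoryless source. Node 2 can read any sample without noise at unit cost,
except for a random fraction $\epsilon$ whose sensors have failed, and it must
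recover these samples losslessly. Only Node 2 knows which sensors have failed.
The number of rounds and the adaptivity of the reads are unrestricted. The
minimum forward rate is determined in the limit $\epsilon\to0$, with $\beta$
backward bits and $\gamma$ reads per failure. For integer $\gamma$ it is
$2^{-\beta}/(\gamma+1)$ times the source entropy, and it has a corner at every
positive integer. The converse rests on a direct-sum theorem that reduces a
sparse batch of random requests to a single request. Two consequences are
derived. The exact rate-cost function, as a function of $\epsilon$ and of the
cost, has no single-letter or finite-letter formula with bounded auxiliary
alphabets, even for a binary source. Moreover, when a vanishing fraction of a
codeword is erased at random, repairing the erasures cooperatively allows no
larger asymptotic code rate than repairing them one at a time with the same
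average number of reads.
\end{abstract}

\section{Introduction}

In networks of sensors or storage devices, a node that needs a piece of data
has three resources. It can be sent data, it can send a query, and it can take
measurements of its own. Ahmadi and Simeone \cite{AS} proposed a two-way source
coding model that combines the three. They solved it for one round of
communication, including the case in which the whole acquisition system may be
out of order. They found that nothing is gained by adapting a measurement to
earlier observations, and they left multiple rounds as an open direction.

This work considers sensors that fail one by one. Node 1 holds $n$ samples, and
Node 2 has one sensor for each sample. A small random fraction of the sensors is
broken, and Node 2 has to restore the corresponding samples. Since Node 1 does
not know where the failures are, it would have to send everything if it acted
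alone. There are two simple ways to do better.
\emph{i}) \emph{Acquisition}: Node 1 sends one parity for each group of $r+1$
samples, and Node 2 reads the other $r$ members of each group that contains a
failure. \emph{ii}) \emph{Query}: Node 2 spends $\beta$ bits per failure to
describe a set of $2^{-\beta}n$ positions that contains all the failures.
Together, they reduce the forward rate by a factor of $2^{\beta}(r+1)$.

These schemes treat the failures separately, although their number grows
linearly with $n$. One might expect to gain by treating them jointly. A read
could serve several failures, the reads could depend on the values found so far,
and the nodes could confer many times in between. The usual single-letter
converse does not exclude such gains. In fact, it already fails to account for
scheme \emph{i}), in which the decision to read one sample depends on the state
of a different sensor.

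It is shown here that none of these possibilities helps in the limit of rare
failures. Schemes \emph{i}) and \emph{ii}), with at most two group sizes, are
optimal. In particular, the integrality of the group size is a fundamental
constraint that no amount of block coding removes.

\subsection{Related Work}

Costly acquisition of side information was modeled as a ``vending machine'' by
Permuter and Weissman \cite{PW}. Adaptive actions were shown to be useless in
that model in \cite{CM}, and in its two-way version in \cite{AS}. In these
works the decoder has no observation of its own before it starts to act.
Multi-round source coding without acquisition was characterized in
\cite{Kaspi,MI}.

For a single failure and no query, the problem is that of a locally repairable
code, for which the rate bound $r/(r+1)$ is classical \cite{GHSY}. The
random-order argument used below for a single failure is that of Paturi,
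Pudl\'ak and Zane \cite{PPZ}. The closest work on several failures is by Rawat,
Mazumdar and Vishwanath \cite{RMV}. They bound the rate of a code in which
\emph{every} set of $\ell$ erasures can be repaired from $\gamma\ell$ symbols by
$\gamma/(\gamma+1)$, up to a lower-order term, and they comment on random
erasures. The bound obtained here for $\ell=o(n)$ needs only random erasures and
allows adaptive reads. It is strictly smaller for every non-integer $\gamma$,
and it is tight for random erasures. Luby \cite{Luby} studies a different,
dynamic model in which the stored data may be rewritten.

The converse borrows several tools. These are the sampling of memory cells
\cite{PTW}, the resampling of a planted set in the proof of the spread lemma
\cite{ALWZ,MNSZ}, the pinning lemma \cite{Montanari} and the area theorem for
erasure channels \cite{AKB}. The achievability uses Elias' product codes
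\cite{Elias}. Finally, the question of when single-letter formulas exist goes
back to K\"orner \cite{Korner}. Uncomputability results are known for other
memoryless networks (see \cite{Gauss} and references therein), and the real
exponential field has been used for decision problems on entropies in
\cite{AKNS}. The negative answer given here comes from the shape of an
explicitly computed curve.

\subsection{Contributions and Organization of the Paper}

The model is defined in Sec.~\ref{sec:model}. Sec.~\ref{sec:main} gives the
limiting trade-off among forward rate, backward rate and acquisition cost,
followed by the direct-sum theorem behind its converse. That theorem holds for
any distribution of the data. Sec.~\ref{sec:ex} evaluates special cases and
rules out finite-letter formulas. Sec.~\ref{sec:codes} applies the converse to
storage codes. The longer proofs are in the appendices.

\emph{Notation}: We write $[1,n]=\{1,\ldots,n\}$, $X_A=(X_i)_{i\in A}$ and
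$A\setminus i=A\setminus\{i\}$. A subset of $[1,n]$ is \emph{$s$-random} if it
contains each position independently with probability $s$. The divergence
between two probability mass functions (pmfs) is $D(\cdot\|\cdot)$, and $h$ is
the binary entropy function. Information is measured in bits, except in
Appendix A, where it is measured in nats.

\section{System Model}\label{sec:model}

Node 1 observes a sequence $X^n$ that is uniform on $\mathcal{X}^n$, where
$|\mathcal{X}|=q\geq2$. Node 2 observes the set $F$ of failed sensors, which is
$\epsilon$-random and independent of $X^n$. Node 2 may \emph{read} $X_i$ for any
$i\notin F$ at unit cost, and it has to estimate $X_i$ for all $i\in F$.

\begin{defn}\label{def:code}
An $(n,R_1,R_2,\Gamma,P_e)$ code operates as follows. The nodes share a random
variable with finite range, independent of $(X^n,F)$. They exchange any finite
number of messages in a fixed order, each from a fixed finite alphabet. The
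product of the alphabet sizes is at most $2^{nR_1}$ for the forward messages and
at most $2^{nR_2}$ for the backward messages.

A forward message is a function of $X^n$, the shared randomness and the earlier
messages. The \emph{view} of Node 2 consists of $F$, the shared randomness, the
messages exchanged so far and the samples read so far. Node 2 may read at any
time. Its decisions on what to read, its messages and its final estimates
$\hat{X}_i$ are functions of its current view. The set
$Q\subseteq[1,n]\setminus F$ of all positions read and the estimates satisfy
\begin{equation}
\E|Q|\leq n\Gamma\quad\text{and}\quad
\E\big|\{i\in F:\hat{X}_i\neq X_i\}\big|\leq P_e\,\E|F|.
\end{equation}
The shared randomness and all the messages form the \emph{transcript} $\Pi$.
\end{defn}

\begin{defn}
The \emph{rate-cost function} $R_\epsilon(R_2,\Gamma)$ is the infimum of all
$R_1$ such that, for every $\zeta>0$ and all sufficiently large $n$, there is an
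$(n,R_1+\zeta,R_2+\zeta,\Gamma+\zeta,\zeta)$ code.
\end{defn}

\begin{rem}
This is a memoryless problem with per-letter cost and distortion. The vending
machine is the one in the example of \cite{AS}, with a failure indicator for
each sample that Node 2 sees before it acts. Shared randomness does not change
$R_\epsilon$, since a mixture of deterministic codes can be replaced by running
these codes side by side on separate blocks.
\end{rem}

\section{Rate-Cost Trade-off}\label{sec:main}

In this section, the backward rate and the cost are scaled as
$R_2=\epsilon\beta$ and $\Gamma=\epsilon\gamma$. Write $\gamma=r+\alpha$ with
$r=\lfloor\gamma\rfloor$, and define
\begin{equation}\label{eq:rho}
\rho(\beta,\gamma)=\sup_{a\geq0}\left\{2^{-\beta}
\Big(a+\frac{1}{r+1}\Big)^{1-\alpha}\Big(a+\frac{1}{r+2}\Big)^{\alpha}-a\right\}.
\end{equation}

\begin{prop}\label{prop:main}
For all $q\geq2$ and $\beta,\gamma\geq0$,
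\begin{equation}
\lim_{\epsilon\to0}R_\epsilon(\epsilon\beta,\epsilon\gamma)
=\rho(\beta,\gamma)\log q.
\end{equation}
The limit is attained with one backward message followed by one forward
message, and with reads that depend neither on the forward message nor on the
values read. For $\beta=0$ the backward message is not needed.
\end{prop}

The converse is proved in Appendix B and the achievability in Appendix C. In the
optimal scheme, the query sorts the positions into three classes. The first is
protected by parity groups of size $r+1$ and the second by groups of size $r+2$.
The third contains no failures and is ignored. If class $k$ holds a fraction
$\nu(k)$ of the positions and a fraction $\mu(k)$ of the failures, the query
costs about $D(\mu\|\nu)$ bits per failure. Formula \eqref{eq:rho} results from
the best choice of $\nu$. A few longer parities handle the groups that contain
several failures.

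\subsection{A Direct-Sum Theorem for Sparse Requests}\label{sec:ds}

The converse has to assign to each failure a set of reads of its own, although a
general code provides no such assignment. This is done for a broader class of
systems, in which the elements of $F$ are regarded as requests.

\begin{defn}
A \emph{retrieval scheme} is a code as in Definition~\ref{def:code}, with the
following changes. The pmf of $X^n$ is arbitrary and the forward rate is
unrestricted. The set $F$, still independent of $X^n$, is drawn from a fixed set
$\mathcal{J}\subseteq[1,n]$ with $|\mathcal{J}|\geq n/2$. Either it contains each
element of $\mathcal{J}$ independently with probability $\epsilon$, or it is
uniform among the subsets of size $\epsilon|\mathcal{J}|$. Let
$\ell=\epsilon|\mathcal{J}|$. The scheme has \emph{budgets} $(\beta,\gamma)$ if
$nR_2\leq\beta\ell$ and $\E|Q|\leq\gamma\ell$.
\end{defn}

Let $P$ denote the law of the scheme together with an independent index $J$ that
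is uniform on $\mathcal{J}$. Let $\Pt$ be $P$ conditioned on $J\in F$, with
expectation $\Et$. Thus $J$ is a typical position under $P$ and a typical
request under $\Pt$. Set $\Omega=(X^n,\Pi,J)$. For $\Omega=(x^n,\pi,j)$ and
$A\subseteq[1,n]$, define
\begin{equation}
\sigma(A)=-\log_qP\big(X_j=x_j\,\big|\,\Pi=\pi,\
X_{A\setminus j}=x_{A\setminus j}\big).
\end{equation}
A small value means that the transcript and the entries in $A\setminus j$ nearly
determine the requested entry. If $A$ is random, $\sigma$ is evaluated at its
realization, without conditioning on how $A$ was chosen.

\begin{prop}\label{prop:ds}
For all $\beta,\gamma\geq0$ and $\delta\in(0,1)$ there is an $\epsilon_0>0$,
independent of $n$ and $q$, with the following property. For every retrieval
scheme with budgets $(\beta,\gamma)$ and with $\epsilon,P_e\leq\epsilon_0$, there
are random sets $B$ and $S$, defined jointly with $\Omega$ under $\Pt$, such that
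\begin{enumerate}
\item $B$ is $\delta$-random and independent of $\Omega$;
\item $\Et|S|\leq\gamma+\delta$, and $S$ contains neither $J$ nor any position
that the scheme never reads;
\item for every $s\in[0,1]$ and an independent $s$-random set $B'$, we have
$\Pt\big(\sigma(B\cup S\cup B')>\delta\big)\leq\delta$.
\end{enumerate}
\end{prop}

In words, once a small random fraction of the entries is given for free, almost
every request has a certificate $S$ of its own. The average size of this
certificate is essentially at most the number of reads per request.

The proof is in Appendix A, and its idea is as follows. We hide $Q$ in a
$t$-random set, with $\epsilon\ll t\ll\delta$, and then draw a new guess $G$ of
that random set from its posterior. The set $G$ is exactly $t$-random under $P$,
yet under $\Pt$ it determines the requested entry. Its law under $\Pt$ has
divergence at most about $\gamma\ln(1/t)$ from the $t$-random law. Forcing one
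position into $G$ costs about $\ln(1/t)$ of this divergence. Hence about $\gamma$
positions at most are forced, and the rest of $G$ fits inside $B$.

For general adaptive reads, $S$ may depend on $X^n$. When the reads do not depend
on the values found, the same proof gives an actual scheme for a single request,
under any bounded distortion measure.

\begin{prop}\label{prop:op}
For all $q$, $\gamma$ and $\delta\in(0,1)$ there is an $\epsilon_0>0$ with the
following property. Consider a retrieval scheme with $\epsilon\leq\epsilon_0$,
no backward link and budgets $(0,\gamma)$, in which $Q$ is a function of
$(\Pi,F)$. Suppose that it has distortion $\Et\,d(X_J,\hat{X}_J)=\Delta$ per
request, where $d:\mathcal{X}\times\hat{\mathcal{X}}\to[0,1]$ and
$\hat{\mathcal{X}}$ is finite. Let Node 1 also send $X_B$, for a shared
$\delta$-random set $B$. Then Node 2 can serve a single uniform request $J$ with
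distortion at most $\Delta+\delta$ and at most $\gamma+\delta$ reads on average.
It reads neither $J$ nor any position that the original scheme never reads.
\end{prop}

\begin{rem}
Requests for functions of a data base are covered by appending the answers to
$X^n$ as entries that are never read. The additional $\delta n$ symbols are then
negligible when the number of possible requests is comparable to the size of the
data base.
\end{rem}

Proposition~\ref{prop:ds} implies the following entropy bound, which is proved
in Appendix B.

\begin{prop}\label{prop:ent}
Consider a sequence of retrieval schemes with $\mathcal{J}=[1,n]$, in which $n$
and $q$ may vary. If $\epsilon\to0$, $P_e\to0$ and the budgets converge to
$(\beta,\gamma)$, then
\begin{equation}
\limsup\frac{H(X^n|\Pi)}{n\log q}\leq1-\rho(\beta,\gamma).
\end{equation}
\end{prop}

\section{Examples}\label{sec:ex}

In this section, Proposition~\ref{prop:main} is evaluated in special cases.

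\subsection{With a Backward Link}

The expression in braces in \eqref{eq:rho} is concave in $a$. Its derivative at
$a=0$ is non-positive exactly when
\begin{equation}\label{eq:beta0}
2^{\beta}\geq\frac{\gamma+1}{(r+1)^{1-\alpha}(r+2)^{\alpha}},
\end{equation}
and in this case
\begin{equation}\label{eq:closed}
\rho(\beta,\gamma)=\frac{2^{-\beta}}{(r+1)^{1-\alpha}(r+2)^{\alpha}}.
\end{equation}
The right-hand side of \eqref{eq:beta0} is at most
$(1+\alpha)2^{-\alpha}<2^{0.09}$. Hence \eqref{eq:closed} holds for all $\gamma$
if $\beta\geq0.09$. It holds for all $\beta$ if $\gamma$ is an integer, and then
$\rho=2^{-\beta}/(\gamma+1)$. In this case each bit of query per failure halves
the forward rate, and the gains of query and acquisition multiply. For any
$\beta>0$, \eqref{eq:closed} also holds near each integer, so that there is a
corner at every positive integer $\gamma$.

\subsection{Without a Backward Link}

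For $\beta=0$, the inequality between the geometric and arithmetic means, which
becomes tight as $a\to\infty$, gives
\begin{equation}\label{eq:psi}
\rho(0,\gamma)=\frac{1-\alpha}{r+1}+\frac{\alpha}{r+2}.
\end{equation}
This is the polygonal line through the points $(r,1/(r+1))$, $r=0,1,\ldots$

For comparison, suppose that the set $Q_0$ of sensors to be activated is chosen
from the forward message alone, as in \cite{PW}. The cost constraint gives
$\E|Q_0|\leq n\epsilon\gamma/(1-\epsilon)+o(n)$. Since $F$ is independent of
$(X^n,\Pi)$, Fano's inequality gives $\sum_iH(X_i|\Pi,X_{Q_0})=o(n)$. Therefore
$R_1\geq(1-O(\epsilon))\log q$. Adapting the reads to the failure pattern thus
saves a factor $\gamma+1$ at integer $\gamma$, which is unbounded.

\subsection{Absence of a Finite-Letter Formula}

Call a subset of $\mathbb{R}^m$ \emph{finite-letter} if it can be described by
finitely many polynomial inequalities, combined by logical connectives and
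quantifiers. The inequalities may involve the $m$ coordinates, auxiliary real
variables, the entries of finitely many pmfs on fixed finite alphabets, and the
entropies of their marginals. This includes the regions of
\cite{AS,PW,Kaspi}, their $k$-letter versions for any fixed $k$, and closures and
convex hulls of such regions.

\begin{prop}\label{prop:nsl}
For every $q\geq2$, the set
$\{(\epsilon,R_1,\Gamma):0<\epsilon<1,\ \Gamma\geq0,\
R_1\geq R_\epsilon(0,\Gamma)\}$ is not finite-letter.
\end{prop}

\begin{proof}
A finite-letter set is first-order definable in
$(\mathbb{R},+,\times,<,\exp)$. By Wilkie's theorem \cite{Wilkie}, every subset
of $\mathbb{R}$ that is definable in this structure, with real parameters
allowed, is a finite union of points and intervals. Infima, limits and
differentiability are expressed by first-order formulas. If the given set were
definable, so would be the function
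$\gamma\mapsto\lim_{\epsilon\to0}R_\epsilon(0,\epsilon\gamma)$ and the set of
$\gamma>0$ at which it is not differentiable. By \eqref{eq:psi}, the latter set
is $\{1,2,3,\ldots\}$, a contradiction.
\end{proof}

The same proof applies if only one forward message is allowed and all the reads
are chosen at once, since the limit is unchanged by these restrictions.

\section{When the Source Is a Codeword}\label{sec:codes}

In this section, there is no communication and $X^n$ is a uniformly chosen
codeword of a code $\mathcal{C}\subseteq\mathcal{X}^n$. An independent and
uniformly chosen set of $\ell\geq1$ positions is erased. A decoder, which may be
adaptive and randomized, repairs them jointly by reading surviving symbols. The
code need not be linear, and $q$ may grow with $n$.

\begin{prop}\label{prop:codes}
Consider a sequence of codes with $\ell/n\to0$. Suppose that the decoder reads at
most $\gamma\ell$ symbols on average, and that the expected fraction of erased
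symbols repaired incorrectly tends to zero. Then
\begin{equation}
\limsup\frac{\log_q|\mathcal{C}|}{n}\leq1-\rho(0,\gamma)
=\frac{\gamma}{\gamma+1}-\frac{\alpha(1-\alpha)}{(r+1)(r+2)(\gamma+1)},
\end{equation}
and this bound is attained.
\end{prop}

\begin{proof}
Apply Proposition~\ref{prop:ent}, with $\Pi$ equal to the randomness of the
decoder. For attainability, divide a fraction $1-\alpha$ of the positions into
single parity-check codes of length $r+1$, and a fraction $\alpha$ into single
parity-check codes of length $r+2$. Set leftover positions to a constant. Each
erasure is repaired within its group, unless the group contains another erasure.
This has probability at most $(r+1)\ell/n$.
\end{proof}

For instance, with $\gamma=3/2$ the largest rate is $7/12$, whereas
$\gamma/(\gamma+1)=3/5$.

\section{Concluding Remarks}

The joint use of data transmission, query and acquisition has been optimized,
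over any number of rounds and arbitrary adaptive reads, for a uniform source in
the limit of rare sensor failures. The optimal strategy uses short parity
groups, and the integrality of their size remains visible in the fundamental
limit. This is what excludes a finite-letter formula. The rate-cost function at
a fixed $\epsilon>0$ is not determined here, nor are the limits for non-uniform
sources or noisy reads. It is also open whether Proposition~\ref{prop:op} extends
to reads that depend on the values found.

\appendices

\section*{Appendix A: Proofs of Propositions \ref{prop:ds} and \ref{prop:op}}

\subsection*{1) Three inequalities}

First, let $V$ be any finite random variable, and let $N_s$ be $s$-random and
independent of $(X^n,V)$. Give the positions independent uniform times in
$[0,1]$, and apply the chain rule in the order of these times. This yields
\begin{equation}\label{eq:area}
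H(X^n|V)=\int_0^1\sum_{i=1}^nH(X_i|V,N_s,X_{N_s\setminus i})\,ds.
\end{equation}

Second, for two laws $P',P''$ and an event $\mathcal{E}$, data processing gives
\begin{equation}\label{eq:com}
P'(\mathcal{E})\leq\frac{D(P'\|P'')+1}{\ln(1/P''(\mathcal{E}))}.
\end{equation}

Third, let $Z$ be such that $J$ is independent of $(X^n,F,Z)$ under $P$. We claim
that
\begin{equation}\label{eq:one}
D(\Pt_{X^n,J,Z}\|P_{X^n,J,Z})\leq\frac{1}{\ell}\,I(F;Z|X^n).
\end{equation}
To see this, let $u_i=P(i\in F|X^n,Z)/\epsilon$, so that $\E u_i=1$. The
likelihood ratio on the left is $u_J$, and the divergence is
$|\mathcal{J}|^{-1}\sum_{i\in\mathcal{J}}\E[u_i\ln u_i]$. For any fixed numbers
$v_i\geq0$ we have
\[
\E\prod_{i\in F}v_i\leq\exp\Big(\epsilon\sum_{i\in\mathcal{J}}(v_i-1)\Big).
\]
With independent requests, this follows from $1+z\leq e^z$. With a fixed number
of requests, Maclaurin's inequality first bounds the left-hand side by
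$(|\mathcal{J}|^{-1}\sum_iv_i)^{\ell}$. The Donsker--Varadhan inequality, applied
to $\sum_{i\in F}\ln u_i$ for each value of $(X^n,Z)$, now gives
\[
D(P_{F|X^n,Z}\|P_F)\geq\epsilon\sum_{i\in\mathcal{J}}(u_i\ln u_i-u_i+1).
\]
Taking expectations proves \eqref{eq:one}, since $F$ is independent of $X^n$.

\subsection*{2) Choice of constants}

Choose $t_0\in(0,\delta/16]$ such that
\begin{equation}\label{eq:t0}
\frac{\beta+\gamma\ln(1/t)}{\ln(\delta/t)-1}\leq\gamma+\delta
\quad\text{for all }t\leq2t_0.
\end{equation}
Let $\kappa=\beta+\gamma\ln(1/t_0)$, and choose $\eta\in(0,\delta)$ with
$(5\kappa+1)/\ln(\delta/\eta)\leq\delta/2$. Below, $o(1)$ denotes a quantity that
vanishes as $\epsilon,P_e\to0$, uniformly in $n$, $q$ and the scheme.

Let $T=(Q,X_Q)$. Describing $T$ position by position shows that, for
$\epsilon\gamma\leq1/2$,
\[
H(T)\leq n\big(h(\epsilon\gamma)+\epsilon\gamma\ln q\big)=o(1)\,n\ln q.
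\]
Subtract \eqref{eq:area} for $V=(\Pi,T)$ from \eqref{eq:area} for $V=\Pi$. The
integrand is non-negative, and the integral is at most $H(T)$. Hence there is a
$t\in[t_0,2t_0]$ such that an independent $t$-random set $N$ satisfies
\begin{equation}\label{eq:pin}
\sum_{i=1}^nI(X_i;T|\Pi,N,X_{N\setminus i})\leq H(T)/t_0=o(1)\,n\ln q.
\end{equation}
We fix this $t$, and note that $t\leq\delta/8$.

\subsection*{3) Hiding the read set}

Let $W=Q\cup N$ and $Y=(\Pi,W,X_W)$. Fix a transcript $\pi$, a request set $f$
and a set $A$. The inputs $(x^n,f)$ produce the transcript $\pi$ and the read set
$A$ exactly when each node, given the incoming messages in $\pi$, behaves as
$(\pi,A)$ prescribes. For Node 1, this is a condition on $(\pi,x^n)$. For Node 2,
it is a condition on $(\pi,f,A,x_A)$. Therefore the joint pmf factors as
\begin{equation}\label{eq:fact}
P(X^n=x^n,\Pi=\pi,F=f,Q=A,N=g)=\phi_1(\pi,x^n)\,\phi_2(\pi,f,A,x_A)\,P(N=g).
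\end{equation}
Since $Q\subseteq W$, it follows that $(F,N)$ and $X^n$ are conditionally
independent given $Y$. Moreover, the estimates of Node 2 are functions of
$(Y,F)$.

Draw a set $G$ from the conditional law of $N$ given $Y$, independently of all
other variables given $Y$. Then $G\subseteq W$, and $(X^n,Y,G)$ has the same law
as $(X^n,Y,N)$ under $P$. In particular, $G$ is $t$-random and independent of
$\Omega$ under $P$.

Given $X^n$ and the shared randomness, the backward messages determine $\Pi$.
Hence $I(F;\Pi|X^n)\leq\beta\ell$. Given $(X^n,\Pi,F)$, the set $W$ is a
$t$-random set conditioned on containing $Q$. Its divergence from the $t$-random
law is $|Q|\ln(1/t)$, so that $I(F;W|X^n,\Pi)\leq\gamma\ell\ln(1/t)$. Since
$I(F;Y,G|X^n)=I(F;\Pi,W|X^n)$, inequality \eqref{eq:one} gives
\begin{equation}\label{eq:kl}
D(\Pt_{X^n,J,Y,G}\|P_{X^n,J,Y,G})\leq\beta+\gamma\ln(1/t)\leq\kappa.
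\end{equation}

\subsection*{4) The set $G$ determines the requested entry}

For $J=j$, let $p_Y$ be the conditional pmf of $X_j$ given $Y$, and let $p_G$ be
its conditional pmf given $(\Pi,G,X_{G\setminus j})$, both under $P$. Then
$\sigma(G)=-\log_qp_G(X_J)$. We have
\begin{align*}
\E\big[1_{\{J\notin G\}}D(p_Y\|p_G)\big]
&\stackrel{(a)}{=}\frac{1}{|\mathcal{J}|}\sum_{i\in\mathcal{J}}I(X_i;Y|\Pi,N,X_N)\\
&\stackrel{(b)}{\leq}\frac{2}{n}\sum_{i=1}^nI(X_i;T|\Pi,N,X_N)
\stackrel{(c)}{=}o(1)\ln q.
\end{align*}
Here $(a)$ follows by replacing $G$ with $N$, because $N$ is independent of $X^n$
given $Y$ and the realizations with $i\in N$ contribute zero. Step $(b)$ holds
because $Y$ is a function of $(\Pi,N,X_N,T)$. Step $(c)$ holds because each term
is $1-t$ times the corresponding term of \eqref{eq:pin}.

By Markov's inequality, there is a threshold $\xi=o(1)$ such that the event
$\{J\notin G,\ D(p_Y\|p_G)>\xi\ln q\}$ has probability $o(1)$ under $P$. By
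\eqref{eq:com} and \eqref{eq:kl}, the same holds under $\Pt$. A requested
position is not read, so $\Pt(J\in G)\leq\Pt(J\in W)=t$. Therefore
\begin{equation}\label{eq:close}
\Pt\big(D(p_Y\|p_G)>\xi\ln q\big)\leq t+o(1).
\end{equation}
The error probability $P_e$ has not been used up to this point.

Under $P$, the triple $(F,G,J)$ is independent of $X^n$ given $Y$. Hence the
conditional pmf of $X_J$ given $(Y,F,G,J)$ is $p_Y$ under $\Pt$ as well. Fano's
inequality gives $\Et H(p_Y)\leq h(P_e)+P_e\ln q=o(1)\ln q$. Moreover,
\[
\Et[\sigma(G)|Y,G,J]=\frac{H(p_Y)+D(p_Y\|p_G)}{\ln q}.
\]
Applying Markov's inequality outside the event in \eqref{eq:close}, we obtain
\begin{equation}\label{eq:Gdet}
\Pt(\sigma(G)>\eta)\leq t+o(1).
\end{equation}

\subsection*{5) Construction of $B$ and $S$}

We now work under $\Pt$. Let
\[
a_i=\Pt\big(i\in G\,\big|\,\Omega,\ G\cap[1,i-1]\big),
\]
and let $\psi(u,v)=u\ln(u/v)-u+v\geq0$. The divergence between Bernoulli laws
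with means $a_i$ and $t$ is $\psi(a_i,t)+\psi(1-a_i,1-t)$. The chain rule and
\eqref{eq:kl} therefore imply
\begin{equation}\label{eq:budget}
D(\Pt_\Omega\|P_\Omega)+\sum_{i=1}^n\Et\,\psi(a_i,t)\leq\beta+\gamma\ln(1/t).
\end{equation}

Construct $B$ position by position, using fresh randomness. If $a_i\leq\delta$,
include $i$ in $B$ whenever $i\in G$, and otherwise include it with probability
$(\delta-a_i)/(1-a_i)$. If $a_i>\delta$, include $i$ with probability $\delta$,
regardless of $G$. Given $\Omega$ and the earlier positions of $G$ and $B$, the
probability that $i\in B$ is $\delta$ in both cases. This proves property 1).

Define $S=\{i\in G:a_i>\delta\}\setminus J$. Then $B\cup S$ and $B\cup G$ agree
outside $J$. If $a_i>\delta$, we have $\psi(a_i,t)\geq a_i(\ln(\delta/t)-1)$.
Hence, by \eqref{eq:budget} and \eqref{eq:t0},
\[
\Et|S|\leq\sum_{i=1}^n\Et\big[a_i1_{\{a_i>\delta\}}\big]\leq\gamma+\delta.
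\]
If position $i$ is never read, then $i\in G$ exactly when $i\in N$. By
\eqref{eq:fact}, the law of $G\setminus i$ given $Y$ then depends only on
$(\Pi,W\setminus i,X_{W\setminus i})$. Thus $a_i=t$ and $i\notin S$. This proves
property 2).

\subsection*{6) Enlarging the set}

Let $G^+=G\cup B\cup B'$, so that $\sigma(G^+)=\sigma(B\cup S\cup B')$. Since
$\sigma$ need not be monotone and the enlargement depends on $X^n$, property 3)
requires a further comparison. Define a law $P^\circ$ under which
$\Omega\sim P_\Omega$ and, independently of $\Omega$, each position lies in $G$,
in $B\setminus G$ or in neither with probabilities $(t,\delta-t,1-\delta)$,
independently of the other positions. The set $B'$ is independent and $s$-random
under both laws.

Under $\Pt$, given $\Omega$ and the earlier positions of the pair $(G,G\cup B)$,
the three probabilities for position $i$ depend only on $a=a_i$. We bound their
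divergence from $(t,\delta-t,1-\delta)$.

If $a\leq\delta$, they are $(a,\delta-a,1-\delta)$, and the divergence is
\[
\psi(a,t)+\psi(\delta-a,\delta-t)\leq\psi(a,t)+\frac{(a-t)^2}{\delta-t}
\leq5\psi(a,t).
\]
We used $\psi(u,v)\leq(u-v)^2/v$, the bound $\psi(a,t)\geq(a-t)^2/(2\delta)$ for
$a,t\leq\delta$, and $t\leq\delta/2$.

If $a>\delta$, they are $(a,(1-a)\delta,(1-a)(1-\delta))$, and the divergence is
\[
a\ln\frac at+(1-a)\ln(1-a)+(1-a)\delta\ln\frac{\delta}{\delta-t}
\leq a\ln\frac at+2t\leq2\psi(a,t),
\]
where the last step uses $\ln(a/t)\geq\ln8>2$.

By the chain rule, data processing and \eqref{eq:budget}, we conclude that
\begin{equation}\label{eq:kl2}
D(\Pt_{\Omega,G,G^+}\|P^\circ_{\Omega,G,G^+})\leq5\kappa.
\end{equation}

Under $P^\circ$, condition on $J$, on the sets $G\subseteq G^+$ and on
$(\Pi,X_{G\setminus J})$. Let $p$ be the resulting pmf of $X_J$, and let $p^+$ be
the pmf obtained by conditioning also on $X_{G^+\setminus J}$. Since $p^+$ has
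mean $p$, concavity gives
\[
\E^\circ\big[\sigma(G^+)1_{\{X_J=x\}}\big]=\E^\circ[-p^+(x)\log_qp^+(x)]
\leq-p(x)\log_qp(x).
\]
Sum over the $x$ with $-\log_qp(x)\leq\eta$ and apply Markov's inequality. This
shows that $P^\circ(\sigma(G)\leq\eta,\ \sigma(G^+)>\delta)\leq\eta/\delta$. By
\eqref{eq:com}, \eqref{eq:kl2} and the choice of $\eta$, the same event has
probability at most $\delta/2$ under $\Pt$. Together with \eqref{eq:Gdet}, this
gives
\[
\Pt(\sigma(G^+)>\delta)\leq\delta/2+\delta/8+o(1)\leq\delta
\]
for $\epsilon_0$ small enough, uniformly in $s$. Proposition~\ref{prop:ds} is
proved.

\subsection*{7) Proof of Proposition \ref{prop:op}}

We use the same $G$, $B$ and $S$. Inequality \eqref{eq:close} and properties 1)
and 2) hold as $\epsilon\to0$, regardless of $P_e$. Consider the estimate that
minimizes the expected distortion under $p_G$. Given $(Y,F,G,J)$, the original
estimate is fixed and $X_J$ has pmf $p_Y$. Since $q$ is fixed, \eqref{eq:close}
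and Pinsker's inequality show that the new estimate has distortion at most
$\Delta+t+o(1)\leq\Delta+\delta$ under $\Pt$.

Without a backward link, we have $\Pt_\Omega=P_\Omega$. If in addition $Q$ is a
function of $(\Pi,F)$, the factor $\phi_2$ in \eqref{eq:fact} does not depend on
$x_A$. The law of $(G,B,S)$ given $\Omega$ then depends only on $(\Pi,J)$. Node 2
can therefore draw $(G,S)$ from its conditional law given $(\Pi,J,B)$ and read
$S$. Since $G\setminus J\subseteq B\cup S$, it can then compute $p_G$ and the
estimate.

\section*{Appendix B: Proof of Proposition \ref{prop:ent} and Converse for
Proposition \ref{prop:main}}

Fix $\delta\in(0,1)$. For all late enough members of the sequence,
Proposition~\ref{prop:ds} applies with budgets $(\beta+\delta,\gamma+\delta)$.
For an independent $s$-random set $N_s$, let
$\varphi_s(\omega)=P(\sigma(N_s)\leq\delta\,|\,\Omega=\omega)$.

We first bound the entropy in terms of $\varphi_s$. Let $p$ be a pmf on
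$\mathcal{X}$, and let $u$ be the total mass of the symbols with
$p(x)<q^{-\delta}$. Then
\[
\frac{H(p)}{\log q}\leq\delta+u+u\log_q\frac1u\leq u+\delta+\sqrt\delta.
\]
The second inequality is trivial if $u=1$. Otherwise
$u\leq1-q^{-\delta}\leq\delta\ln q$, and it follows from
$u\ln(1/u)\leq(2/e)\sqrt u$ and $2/e<\sqrt{\ln2}$. Applying this to each
conditional pmf in \eqref{eq:area} gives
\begin{equation}\label{eq:entphi}
\frac{H(X^n|\Pi)}{n\log q}\leq1-\E\int_0^1\varphi_s(\Omega)\,ds+2\sqrt\delta.
\end{equation}

Next, let $e_s(\omega)=\Pt(\sigma(B\cup S\cup B')>\delta\,|\,\Omega=\omega)$,
where $B'$ is $s$-random. Given $\Omega$, the set $B\cup B'$ is
$(\delta+(1-\delta)s)$-random. Given $(\Omega,B,S)$, the event $S\subseteq B'$
has probability $s^{|S|}$ and is independent of $B\cup S\cup B'$. Hence
\begin{equation}\label{eq:ppz}
\varphi_{\delta+(1-\delta)s}(\omega)\geq
\Et\big[s^{|S|}\,\big|\,\Omega=\omega\big]-e_s(\omega).
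\end{equation}
Call $\omega$ \emph{good} if $\Pt(\Omega=\omega)>0$ and
$\int_0^1e_s(\omega)\,ds\leq\sqrt\delta$. By property 3) and Markov's inequality,
$\Omega$ is good with probability at least $1-\sqrt\delta$ under $\Pt$.

Define a channel from $\Omega$ to $\{0,1,\ldots,\infty\}$ as follows. For good
$\omega$, the output has the conditional law of $|S|$ given $\omega$. For all
other $\omega$, the output is $\infty$. Let $\mu$ and $\nu$ be the output pmfs
for the input laws $\Pt_\Omega$ and $P_\Omega$, respectively. By data processing,
\eqref{eq:one} with $Z=\Pi$, and property 2),
\begin{equation}\label{eq:munu}
D(\mu\|\nu)\leq\beta+\delta,\qquad\mu(\infty)\leq\sqrt\delta,\qquad
\sum_{k<\infty}k\mu(k)\leq\gamma+2\delta.
\end{equation}
Integrate \eqref{eq:ppz} over $s$ for each good $\omega$, and substitute in
\eqref{eq:entphi}. The result is
\begin{equation}\label{eq:entnu}
\frac{H(X^n|\Pi)}{n\log q}\leq1-\sum_{k<\infty}\frac{\nu(k)}{k+1}+4\sqrt\delta.
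\end{equation}

It remains to bound the sum. Fix $a>0$, and define
\begin{equation}\label{eq:cg}
c_a(k)=a+\frac1{k+1},\qquad c_a(\infty)=a,\qquad
g(a)=c_a(r)^{1-\alpha}c_a(r+1)^{\alpha}.
\end{equation}
The function $\log c_a$ is decreasing. It is also convex, because a sum of
log-convex functions is log-convex. At every integer $k\geq0$, it therefore lies
on or above the line through its values at $r$ and $r+1$. That is,
\[
\log c_a(k)\geq\log g(a)-b(k-\gamma),\qquad
b=\log\frac{c_a(r)}{c_a(r+1)}>0.
\]
By \eqref{eq:munu}, it follows that
$\sum_k\mu(k)\log c_a(k)\geq\log g(a)-O(\sqrt\delta)$, with a constant that
depends only on $a$ and $\gamma$. Jensen's inequality now gives
\[
a+\sum_{k<\infty}\frac{\nu(k)}{k+1}=\sum_k\nu(k)c_a(k)
\geq2^{-D(\mu\|\nu)+\sum_k\mu(k)\log c_a(k)}
\geq2^{-\beta-O(\sqrt\delta)}g(a).
\]
Substitute this in \eqref{eq:entnu}, let $\delta\to0$ and take the supremum over
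$a$. This proves Proposition~\ref{prop:ent}.

For the converse of Proposition~\ref{prop:main}, write
$R=R_\epsilon(\epsilon\beta,\epsilon\gamma)$. For each $\epsilon$, take an
$(n,R+\epsilon^2,\epsilon\beta+\epsilon^2,\epsilon\gamma+\epsilon^2,\epsilon^2)$
code. It has budgets $(\beta+\epsilon,\gamma+\epsilon)$. Since $X^n$ is uniform
and independent of the shared randomness,
\[
H(X^n|\Pi)\geq n(\log q-R-\epsilon\beta-2\epsilon^2).
\]
Proposition~\ref{prop:ent} yields
$\liminf_{\epsilon\to0}R\geq\rho(\beta,\gamma)\log q$.

\section*{Appendix C: Achievability Proof for Proposition \ref{prop:main}}

\subsection*{1) Choice of the classes}

Let $\mu(r)=1-\alpha$ and $\mu(r+1)=\alpha$. We first find a pmf $\nu$, supported
on the support of $\mu$ and on $\infty$, such that
\begin{equation}\label{eq:primal}
D(\mu\|\nu)\leq\beta\quad\text{and}\quad
\sum_{k<\infty}\frac{\nu(k)}{k+1}\leq\rho(\beta,\gamma).
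\end{equation}
For $\beta=0$, take $\nu=\mu$ and use \eqref{eq:psi}. For $\beta>0$, use the
notation \eqref{eq:cg} and let $\nu(k)=2^{-\beta}g(a)\mu(k)/c_a(k)$ for finite
$k$. Denote the total mass of these entries by $z(a)$. If $z(0)\leq1$, take
$a=0$. Otherwise take an $a$ with $z(a)=1$, which exists because
$z(a)\to2^{-\beta}<1$ as $a\to\infty$. Set $\nu(\infty)=1-z(a)$. In both cases
$D(\mu\|\nu)=\beta$, and
\[
\sum_{k<\infty}\frac{\nu(k)}{k+1}=2^{-\beta}g(a)-az(a)=2^{-\beta}g(a)-a
\leq\rho(\beta,\gamma).
\]

\subsection*{2) The query}

Let $E_i=1_{\{i\in F\}}$. Define a channel from $E$ to $U$ whose output pmf is
$\mu$ for $E=1$ and $\nu$ for $E=0$. Then
$I(E;U)\leq\epsilon D(\mu\|\nu)\leq\epsilon\beta$. We use the channel simulation
theorem \cite{BSST,Cuff}. It states that, with shared randomness and one message
of any rate above $I(E;U)$, the nodes can agree on a sequence $U^n$ such that
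$(E^n,U^n)$ is within vanishing total variation distance of the memoryless law.
For $\beta=0$, the shared randomness alone suffices. We may therefore analyze the
scheme under the memoryless law.

Class $k$ consists of the positions with $U_i=k$. Class $\infty$ contains no
failures and is ignored. A finite class $k$ has expected size at most
$n(\nu(k)+\epsilon\mu(k))$, and it contains $n\epsilon\mu(k)$ failures on
average. Given $U^n$, its sensors fail independently with a probability
$p=O(\epsilon)$.

\subsection*{3) The forward message and the reads}

The samples of class $0$ are sent uncoded and require no reads. Consider a class
$k\geq1$, and identify $\mathcal{X}$ with the integers modulo $q$. Fix integers
$L\geq2$ and $m$. Arrange the class in arrays with side lengths $L_0=k+1$ and
$L_j=2^jL$ for $j\in[1,m]$. The boundedly many leftover samples are sent uncoded.
Node 1 sends the sum along every line parallel to an axis. This takes at most
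$1/(k+1)+1/L$ symbols per sample.

Node 2 obtains a sample by a recursive procedure. At level $-1$, it reads the
sample if its sensor works, and it fails otherwise. At level $j\geq0$, it first
runs level $j-1$ on the sample. If this fails, it runs level $j-1$ on the other
$L_j-1$ samples of the line in direction $j$. If all of these succeed, it
subtracts them from the sum of the line, and otherwise it fails. Level $m$ is run
for every failed sensor. The positions read depend only on $F$ and $U^n$.

Let $f_j$ be the failure probability of level $j$, and let $w_j$ be its expected
number of reads, counted with repetitions. The calls to level $j-1$ along a line
in direction $j$ involve disjoint subarrays, and so they are independent. Hence
$f_{-1}=p$, $w_{-1}\leq1$ and
\[
f_j\leq(L_j-1)f_{j-1}^2,\qquad w_j=w_{j-1}\big(1+(L_j-1)f_{j-1}\big).
\]
Let $\epsilon$ be so small that $kp\leq1$ and $8Lkp^2\leq1$. By induction,
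$f_j\leq kp^24^{-j}$ for $j\geq0$. It follows that
$\sum_{j\geq1}L_jf_{j-1}\leq4Lkp^2\leq1/2$ and $w_j\leq(1+kp)e^{1/2}\leq4$. Given
that a sensor has failed, the expected number of reads made for it is thus
\[
\sum_{j=0}^m\frac{f_{j-1}}{p}(L_j-1)w_{j-1}\leq k(1+16Lp),
\]
uniformly in $m$. Its error probability is at most $f_m/p$, which vanishes as
$m\to\infty$.

For fixed $\epsilon$, let $n\to\infty$ and then $m\to\infty$. The class sizes
concentrate, so a fixed-length forward message suffices. Since
$\sum_kk\mu(k)=\gamma$, we obtain from \eqref{eq:primal}
\[
R_\epsilon\big(\epsilon\beta,\ \epsilon\gamma(1+O(\epsilon))\big)
\leq\big(\rho(\beta,\gamma)+\epsilon+1/L\big)\log q.
\]
Finally, send a fraction $1/L$ of the samples uncoded and apply the scheme to the
rest. For small $\epsilon$, this brings the cost down to at most
$\epsilon\gamma$, and it adds at most $(\log q)/L$ to the rate. Letting
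$\epsilon\to0$ and then $L\to\infty$ completes the proof.

\end{document}
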